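\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\epsilon{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\ec}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\gexp}{gexp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Dimension-Free Kirszbraun Theorem for Targets of Nonnegative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
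Let $Y$ be a complete Riemannian manifold, or a finite dimensional Alexandrov space, with nonnegative sectional curvature and asymptotic volume ratio $\theta>0$. We prove that every $L$-Lipschitz map from a subset of a Hilbert space into $Y$ extends to the whole Hilbert space with Lipschitz constant $CL/\theta$. The constant $C$ is universal, so no dimension enters, and the order $1/\theta$ is optimal. Consequently every stable analysis map on $Y$ has a globally Lipschitz left inverse. Real phase retrieval is the case $\theta=1/2$. For nonnegatively curved manifolds without boundary we also show that Lipschitz extension with a uniform loss is possible only if $\theta>0$.
\end{abstract}

\section{Introduction}\label{sec1}

Let $(Y,d)$ be a metric space of signals, and let $\alpha:Y\to X$ be an analysis map with values in a Hilbert space. Suppose $\alpha$ is stable, in the sense that for some $a_0>0$
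\begin{equation}\label{eq:stable}
\norm{\alpha(x)-\alpha(y)}^2\geq a_0\,d(x,y)^2,\qquad x,y\in Y.
\end{equation}
Noisy data lie outside $\alpha(Y)$, so one wants a Lipschitz left inverse defined on all of $X$. This is an extension problem. Denote by $e(Y)$ the infimum of those $K$ such that every Lipschitz map $f$ from any subset of any Hilbert space into $Y$ has an extension to that Hilbert space with Lipschitz constant at most $K\Lip(f)$.

Kirszbraun's theorem says that $e(Y)=1$ for a Hilbert space, and Lang and Schroeder \cite{LS97} proved the same for complete CAT(0) spaces. The theorems of Ball \cite{Ball} and of Mendel and Naor \cite{MN13} cover further targets with uniform convexity properties. Signal spaces with a symmetry are curved the other way, since a quotient of $\R^n$ by a compact group of isometries has {\em nonnegative} curvature. For the signal space of phase retrieval, Balan and Zou \cite{BZ14,BZ16} observed that Kirszbraun's intersection property fails, and showed that $e(Y)$ is nevertheless bounded independently of $n$. They extend into the space of symmetric matrices and return by the spectral retraction $A\mapsto(\lambda_1-\lambda_2)P_1$ onto the nonnegative matrices of rank at most one.

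We ask whether such a dimension-free bound follows from geometry alone. The literature on lower curvature bounds gives results that depend on the dimension. Grove and Petersen \cite{GP88} obtained controlled contractibility from a lower volume bound, and Lipschitz contractions in Alexandrov spaces are constructed in \cite{MY14,FMY}. Lang and Schlichenmaier \cite{LSch} turn Lipschitz connectivity into extension theorems, with a loss at each skeleton of a complex. For the related case of symmetric products see \cite{DS11,LM14,Kov26}.

In this paper we show that $e(Y)\leq C/\theta$ for every nonnegatively curved $Y$ with asymptotic volume ratio $\theta$. No group action, cone structure or smoothness is assumed. To our knowledge no bound in terms of $\theta$ alone was known, even for Riemannian manifolds. We keep the two steps of \cite{BZ14}, an extension followed by a retraction, with probability measures on $Y$ in place of matrices. The extension uses mixtures of heat kernels. These are too wide by a factor $\sqrt n$, and we remove this factor with a nonexpansive flow that almost undoes the heat flow. A second flow then gathers most of the mass at a single point.

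Section \ref{sec2} fixes the notation, lists the known facts we use, and states the results. The proofs are in Section \ref{sec3}.

\section{Notation and Main Results}\label{sec2}

A geodesic space has nonnegative curvature if
\begin{equation}\label{eq:curv}
d(z,y_r)^2\geq(1-r)d(z,y_0)^2+r\,d(z,y_1)^2-r(1-r)d(y_0,y_1)^2
\end{equation}
for every point $z$ and every constant speed minimizing geodesic $(y_r)_{0\leq r\leq1}$. A function is called convex if it is convex along all such geodesics. Throughout, $Y$ is a complete geodesic space of nonnegative curvature and finite Hausdorff dimension $n\geq1$. A boundary is allowed. Closed balls in $Y$ are compact. Let $\vol$ be the $n$-dimensional Hausdorff measure. By the Bishop--Gromov inequality \cite{BGP}, the ratio of $\vol B(y,r)$ to the volume of a ball of radius $r$ in $\R^n$ is at most $1$ and is nonincreasing in $r$. Its limit $\theta$ as $r\to\infty$ does not depend on $y$, and is the {\em asymptotic volume ratio}. Except in Theorem \ref{converse} we assume $\theta>0$, and we set
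\[ \ell=\sqrt{2\log(2/\theta)}>1. \]
The letters $C,C_1,c_0$ denote positive universal constants, and $C$ may change from line to line.

Let $\pc$ be the space of Borel probability measures on $Y$ with finite second moment, with the quadratic Wasserstein distance $W$. The {\em spread} of $\mu\in\pc$ is
\[ \sigma(\mu)=\min_{y\in Y}W(\mu,\delta_y). \]
We identify absolutely continuous measures with their densities, and write
\[ U(\nu)=\exp\Big(-\frac1n\int\nu\log\nu\,d\vol\Big),\qquad \KL(\nu'|\nu)=\int\nu'\log\frac{\nu'}{\nu}\,d\vol. \]
Let $P_s:\pc\to\pc$ be the heat semigroup $e^{t\Delta}$ at time $t=s^2/2$. On $\R^n$ it is convolution with a Gaussian of covariance $s^2I$. Finally, $\lip g$ is the pointwise Lipschitz constant of $g$, and $d^+/d\tau$ is the upper right derivative.

We use the following known results.

\begin{theorem}\label{known}
\mbox{}

1. {\rm\cite{BGP,Pet07,AKP}} The regular points of $Y$, whose tangent cone is $\R^n$, are dense. For each regular $q$ there are a $1$-Lipschitz map $\gexp_q:\R^n\to Y$ and a Borel map $\log_q:Y\to\R^n$ with $\gexp_q(\log_qy)=y$ and $|\log_qy|=d(q,y)$. In particular $d(x,y)\leq|\log_qx-\log_qy|$.

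2. {\rm\cite{Stu,Vil}} The space $\pc$ is complete, separable, geodesic and of nonnegative curvature. Every geodesic in $\pc$ is the family of laws of a random geodesic in $Y$.

3. {\rm\cite{AKP,MS20}} Every convex Lipschitz function $\Phi$ on a complete geodesic space of nonnegative curvature, in particular on $\pc$, has a gradient flow. This is a semigroup of $1$-Lipschitz maps $\mu\mapsto\mu_\tau$, $\tau\geq0$, with
\begin{equation}\label{eq:evi}
\frac{d^+}{d\tau}\,\frac12W(\mu_\tau,\nu)^2\leq\Phi(\nu)-\Phi(\mu_\tau)\qquad\mbox{for all }\nu\in\pc,\ \tau\geq0.
\end{equation}
Each trajectory is Lipschitz. Its right speed $v(\tau)$ is nonincreasing and at most $\Lip(\Phi)$, and $\Phi(\mu)-\Phi(\mu_\tau)=\int_0^\tau v^2$.

4. {\rm\cite{Pet11,AGSd,EKS}} The space $(Y,d,\vol)$ satisfies $RCD(0,n)$. Hence for $\mu,\mu'\in\pc$, $s,s'\geq0$ and $\gamma\in\pc$ of finite entropy,
\begin{equation}\label{eq:contr}
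W(P_s\mu,P_{s'}\mu')^2\leq W(\mu,\mu')^2+n(s-s')^2,
\end{equation}
\begin{equation}\label{eq:heatevi}
\frac{d}{ds}\,\frac12W(P_s\mu,\gamma)^2\leq ns\Big(1-\frac{U(\gamma)}{U(P_s\mu)}\Big)\qquad\mbox{for a.e. }s>0.
\end{equation}

5. {\rm\cite{Wang,Li,AGSb}} For $s>0$ the measure $p_y=P_s\delta_y$ has a positive density, and for bounded Lipschitz $g$
\begin{equation}\label{eq:harnack}
\int\frac{p_x^2}{p_y}\,d\vol\leq e^{d(x,y)^2/s^2},\qquad \Var_{p_y}(g)\leq s^2\int(\lip g)^2\,dp_y.
\end{equation}
\end{theorem}

The first inequality in (\ref{eq:harnack}) is the dual form of Wang's Harnack inequality with exponent 2.

The volume ratio enters our argument through a single convex function on $\pc$.

\begin{proposition}\label{propF}
There is a convex $\sqrt n$-Lipschitz function $F:\pc\to\R$ with the following properties, where $\Gamma(x,y)=F(\frac12\delta_x+\frac12\delta_y)$.

1. $\Gamma$ is convex on $Y\times Y$ and $\ell$-Lipschitz in each variable. For each regular $q$ and each $y\in Y$ there is $w\in\R^n$ with $|w|\leq\ell$ such that for all $x$
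\begin{equation}\label{eq:subgrad}
\Gamma(x,y)\geq\Gamma(q,y)+\ip{w}{\log_qx}.
\end{equation}

2. For each regular $q$ there is $b_q\in\R^n$ with $|b_q|\leq\ell$ such that for all $x,y$
\begin{equation}\label{eq:kink}
\Gamma(x,y)\geq\Gamma(q,q)+\tfrac12\ip{b_q}{\log_qx+\log_qy}+c_0\theta(1+|b_q|)^4d(x,y).
\end{equation}

3. Let $S_\tau$ be the gradient flow of $F$. For $\mu\in\pc$, $y\in Y$ and $0<s\leq s'$,
\begin{equation}\label{eq:deblur}
W(S_sP_s\mu,S_{s'}P_{s'}\mu)\leq\Big(\ell+\frac{\sigma(\mu)}{s}\Big)(s'-s),\qquad W(S_sP_s\delta_y,\delta_y)\leq\ell s.
\end{equation}
\end{proposition}

In part 3 the heat flow may move $\delta_y$ by as much as $s\sqrt n$, and $S_s$ brings it back with an error free of $n$.

Our main result is the following.

\begin{theorem}\label{main}
There is a universal constant $C$ with the following property. Let $Y$ be a complete finite dimensional geodesic space of nonnegative curvature with asymptotic volume ratio $\theta>0$. Let $X$ be a Hilbert space, $A\subset X$, and $f:A\to Y$ a Lipschitz map. Then $f$ has an extension $\tilde f:X\to Y$ with
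\begin{equation}\label{eq:main}
\Lip(\tilde f)\leq\frac{C}{\theta}\,\Lip(f).
\end{equation}
\end{theorem}

Applying it to $f=\alpha^{-1}$ on $A=\alpha(Y)$ solves the reconstruction problem.

\begin{corollary}\label{cor}
If $\alpha:Y\to X$ satisfies (\ref{eq:stable}), then there is $\omega:X\to Y$ with $\omega(\alpha(y))=y$ for all $y\in Y$ and $\Lip(\omega)\leq C/(\theta\sqrt{a_0})$.
\end{corollary}

Theorem \ref{main} follows from two lemmas. The first takes the place of the spectral retraction.

\begin{lemma}\label{retract}
There is a map $\Pi$ from $\{(\mu,r)\in\pc\times\R:\ r\geq\sigma(\mu)\}$ to $Y$ such that $\Pi(\delta_y,0)=y$ and
\begin{equation}\label{eq:Pi}
d(\Pi(\mu,r),\Pi(\mu',r'))\leq C\ell\,W(\mu,\mu')+\frac{C}{\theta}|r-r'|.
\end{equation}
In particular $\mu\mapsto\Pi(\mu,\sigma(\mu))$ is a $C/\theta$-Lipschitz retraction of $\pc$ onto $Y$.
\end{lemma}

The second takes the place of Kirszbraun's theorem.

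\begin{lemma}\label{extend}
Let $A\subset X$ be finite and nonempty, and let $f:A\to Y$ be $1$-Lipschitz. There is $M:X\to\pc$ with $M(a)=\delta_{f(a)}$ for $a\in A$, and
\[ \Lip(M)\leq C\theta^{-1/2},\qquad \sigma(M(z))\leq84\,{\rm dist}(z,A). \]
\end{lemma}

The order $1/\theta$ in (\ref{eq:main}) cannot be improved in any dimension $n\geq2$.

\begin{example}
Let $Y$ be the product of $\R^{n-2}$ with the flat cone of total angle $2\pi\theta$. Its asymptotic volume ratio is $\theta$. On the unit circle of $\R^2$ let $f(e^{i\varphi})$ be the point of $\{0\}\times{\rm cone}$ with polar coordinates $(1,\theta\varphi)$. Then $\Lip(f)\leq\pi\theta/2$. This loop winds once around the tip. Hence the cone component of any continuous extension takes some point of the unit disc to the tip. That point is within distance $1$ of the circle, so the extension has Lipschitz constant at least $1$. Thus $e(Y)\geq2/(\pi\theta)$.
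\end{example}

A convex subset of $\R^n$ can have $\theta=0$ and $e(Y)=1$. For manifolds without boundary, however, the volume condition is necessary.

\begin{theorem}\label{converse}
Let $Y$ be a complete connected Riemannian manifold without boundary, of nonnegative sectional curvature. Then $e(Y)<\infty$ if and only if $\theta>0$.
\end{theorem}

\begin{remark}
\mbox{}

1. For a finite group $G\subset O(n)$ the orbit space $\R^n/G$ has $\theta=1/|G|$. Corollary \ref{cor} inverts every stable $G$-invariant analysis map, such as a stable max filter bank \cite{CIMP}, with a loss $C|G|$.

2. The case $G=\{\pm I\}$ is real phase retrieval. The map $x\mapsto xx^T/|x|$ identifies $\R^n/G$ with the nonnegative matrices of rank at most one, with distortion at most $\sqrt2$ in the Frobenius norm. So we recover the real case of the dimension-free bounds in \cite{BZ14,BZ16}, with a larger constant. We do not recover the complex case, where $\theta$ has order $n^{-1/2}$. The bound (\ref{eq:main}) is sharp over all spaces with a given $\theta$, but not for each one.

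3. Applying the retraction of Lemma \ref{retract} to $(1-t)\delta_x+t\delta_y$, $0\leq t\leq1$, contracts $B(y,r)$ inside $B(y,Cr/\theta)$. This is a dimension-free form of the contractibility estimate of \cite{GP88} for this class of spaces.
\end{remark}

\begin{remark}
Several ingredients have predecessors. Extension through measures and barycenters appears in \cite{LN05,MN13}. Averaging many distance functions to gain convexity is an idea of Perelman, see \cite{Pet07}. Transport to a very large set produces the factor $\theta^{1/n}$ in \cite{BK23}. Kovalev \cite{Kov16} built Lipschitz retractions from the collisions of a convex gradient flow in Hilbert space. In the proof of Lemma \ref{extend}, Step 1 combines the variance argument of \cite{BGMZ} with the duality argument of \cite{Kuw}, and Step 2 is an entropic analogue of variational formulas for Kirszbraun extensions such as \cite{ALM}.
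\end{remark}

\section{Proofs of the Results}\label{sec3}

We begin with the function $F$.

\medskip
{\bf Proof of Proposition \ref{propF}}

Integration over level sets of the distance and the Bishop--Gromov inequality give
\begin{equation}\label{eq:gauss}
\theta\leq(2\pi R^2)^{-n/2}\int e^{-d(y,\cdot)^2/2R^2}d\vol\leq1,\qquad y\in Y,\ R>0.
\end{equation}
Fix $o\in Y$ and let $\gamma_R=Z_R^{-1}e^{-d(o,\cdot)^2/2R^2}\vol$ be normalized to have mass one. The same computation and dominated convergence show that, as $R\to\infty$,
\begin{equation}\label{eq:limits}
\frac{Z_R}{(2\pi R^2)^{n/2}}\to\theta,\qquad\frac{W(\delta_o,\gamma_R)^2}{R^2}\to n,\qquad\frac{U(\gamma_R)}{R}\to\theta^{1/n}\sqrt{2\pi e}.
\end{equation}
Define
\[ F_R(\mu)=\frac{W(\delta_o,\gamma_R)^2-W(\mu,\gamma_R)^2}{2R},\qquad\Gamma_R(x,y)=F_R(\tfrac12\delta_x+\tfrac12\delta_y). \]
On each bounded set $F_R$ is $(\sqrt n+o(1))$-Lipschitz, and $F_R(\delta_o)=0$. Since $\pc$ is separable, $F_R$ converges pointwise along some sequence $R\to\infty$ to a $\sqrt n$-Lipschitz function $F$. All limits below are taken along subsequences of this sequence. By (\ref{eq:curv}) in $\pc$, on any fixed geodesic $F_R$ satisfies the convexity inequality up to an error $O(1/R)$. So $F$ is convex.

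Let $q$ be regular, and let $\lambda_R$ be the law of $\xi=R^{-1}\log_qz$ when $z$ has law $\gamma_R$. Since $\gexp_q$ does not increase volume, (\ref{eq:gauss}) shows that $\lambda_R$ has density at most
\[ \theta^{-1}(2\pi)^{-n/2}\exp\Big(-\tfrac12\big(|\xi|-d(o,q)/R\big)_+^2\Big). \]
A subsequence therefore converges in Wasserstein distance to a probability measure $\lambda\leq\theta^{-1}{\cal N}$, where ${\cal N}$ is the standard Gaussian measure on $\R^n$. For a unit vector $\zeta$, Jensen's inequality gives $\exp(\ell\int|\ip{\xi}{\zeta}|d\lambda)\leq2\theta^{-1}e^{\ell^2/2}=e^{\ell^2}$. Thus
\begin{equation}\label{eq:moment}
\int|\ip{\xi}{\zeta}|\,d\lambda\leq\ell.
\end{equation}
Put $b_q=\int\xi\,d\lambda$, so that $|b_q|\leq\ell$.

1. The number $W(\frac12\delta_x+\frac12\delta_y,\gamma_R)^2$ is the minimum of
\[ \int d(x,\cdot)^2d\beta+\int d(y,\cdot)^2d\beta' \]
over all splittings $\gamma_R=\beta+\beta'$ into positive measures of mass $\frac12$. Apply (\ref{eq:curv}) under both integrals and take the minimum. This shows that $\Gamma_R$ is convex up to $O(1/R)$ on any fixed geodesic of $Y\times Y$. Hence $\Gamma$ is convex.

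Now take the splitting that is optimal for $(q,y)$, and let $u=\log_qx$. From $d(q,z)=R|\xi|$ and $d(x,z)\leq|u-R\xi|$ we get
\[ \Gamma_R(x,y)-\Gamma_R(q,y)\geq\Big\langle\int\xi\,d\beta,\,u\Big\rangle-\frac{|u|^2}{4R}. \]
Since $\beta\leq\gamma_R$, (\ref{eq:moment}) shows that the vectors $\int\xi\,d\beta$ have a limit point $w$ with $|w|\leq\ell$. This proves (\ref{eq:subgrad}). In particular $\Gamma(q,y)-\Gamma(x,y)\leq\ell\,d(q,x)$. The Lipschitz bound follows by continuity, symmetry and density of the regular points.

2. Let $u=\log_qx$ and $u'=\log_qy$. Write $u-u'=|u-u'|\zeta$ with $|\zeta|=1$, and put $g=\ip{\xi}{\zeta}$. Split $\gamma_R$ at a median of $g$, and send the upper half to $x$ and the lower half to $y$. The comparison used in part 1 gives, in the limit,
\begin{equation}\label{eq:median}
\Gamma(x,y)-\Gamma(q,q)\geq\tfrac12\ip{b_q}{u+u'}+\tfrac12|u-u'|\inf_{a\in\R}\int|g-a|\,d\lambda.
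\end{equation}
Write $b_q=|b_q|\zeta'$ with $|\zeta'|=1$, and let $h=(1+|\ip{\xi}{\zeta'}|)^2$. Then $h\geq1$ and $\int h\,d\lambda\geq(1+|b_q|)^2$. For every $\epsilon>0$,
\[ \epsilon h\leq|g-a|+\frac{2\epsilon^3h^3}{\epsilon^2+(g-a)^2}, \]
because the last term is at least $\epsilon h$ when $|g-a|\leq\epsilon h$. Under ${\cal N}$ the conditional expectation of $h^3$ given $g$ is at most $C(1+|g|)^6$, and the product of this with the Gaussian density of $g$ is bounded. So the last term has ${\cal N}$-integral at most $C\epsilon^2$, uniformly in $a$. It follows that
\[ \int|g-a|\,d\lambda\geq\epsilon(1+|b_q|)^2-C\epsilon^2/\theta. \]
We maximize over $\epsilon$, insert the result in (\ref{eq:median}), and use $|u-u'|\geq d(x,y)$. This gives (\ref{eq:kink}).

3. Let $D=\sigma(\mu)=W(\mu,\delta_y)$ and $\nu_s=P_s\mu$. By (\ref{eq:contr}), $W(\nu_s,\delta_y)^2\leq n\rho^2$ where $\rho^2=s^2+D^2/n$. The relative entropy of $\nu_s$ with respect to the normalization of $e^{-d(y,\cdot)^2/2\rho^2}\vol$ is nonnegative. With (\ref{eq:gauss}) this yields $U(\nu_s)\leq\rho\sqrt{2\pi e}$. Insert this in (\ref{eq:heatevi}) with $\gamma=\gamma_R$, divide by $R$, integrate, and use (\ref{eq:limits}). With $h=s'-s$ we obtain
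\[ F(\nu_{s'})-F(\nu_s)\geq\int_s^{s'}n\theta^{1/n}\Big(1+\frac{D^2}{nr^2}\Big)^{-1/2}dr\geq(n-E)h,\qquad E=\log\frac1\theta+\frac{D^2}{2s^2}. \]
The last step holds because the integrand is at least $ne^{-E/n}$.

Since $F$ is $\sqrt n$-Lipschitz, $F(S_\tau\nu_{s'})\geq F(\nu_{s'})-n\tau$. Also $W(\nu_{s'},\nu_s)^2\leq nh^2$ by (\ref{eq:contr}). Integrating (\ref{eq:evi}), we find that the terms containing $n$ cancel:
\[ W(S_h\nu_{s'},\nu_s)^2\leq nh^2+2\int_0^h\big(n\tau-(n-E)h\big)d\tau=2Eh^2\leq(\ell+D/s)^2h^2. \]
Applying the $1$-Lipschitz map $S_s$ gives the first inequality in (\ref{eq:deblur}). If $\mu=\delta_y$ then $D=0$, and the same computation is valid from $s=0$ with $E=\log(1/\theta)$. This gives the second.

Q.E.D.

\medskip
Next we construct the retraction.

\medskip
{\bf Proof of Lemma \ref{retract}}

Consider the energy
\[ \ec(\mu)=\iint\Gamma(x,y)\,d\mu(x)\,d\mu(y). \]
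By Proposition \ref{propF} it is $2\ell$-Lipschitz. It is convex, as one sees by evaluating $\Gamma$ on two independent copies of a random geodesic. Let $\mu_\tau$ be its gradient flow from $\mu$, with speed $v(\tau)\leq2\ell$. We show that $\mu_\tau$ soon has an atom of mass at least $\frac34$.

{\em Step 1. Trimmed spreads decrease.} For $\frac34\leq m\leq1$ and $\nu\in\pc$ let
\[ \sigma_m(\nu)^2=\min\Big\{\int d(p,\cdot)^2d\nu':\ p\in Y,\ 0\leq\nu'\leq\nu,\ \nu'(Y)=m\Big\}. \]
The minimum is attained, since closed balls are compact and the admissible $\nu'$ form a weakly compact set. The number $\sigma_m(\nu)$ is the distance from $\nu$ to the set of measures with an atom of mass at least $m$. If $(p,\nu')$ is a minimizer and $\nu^q=\nu-\nu'+m\delta_q$, then $\nu^p$ is a nearest such measure. Note that $\sigma_m$ is nondecreasing in $m$ and $\sigma_1=\sigma$.

The point $p$ minimizes $V(y)=\int d(y,\cdot)^2d\nu'$. For regular $q$ put $\bar u_q=\frac1m\int\log_q\,d\nu'$. Then
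\[ V(p)\leq V(\gexp_q\bar u_q)\leq\int|\bar u_q-\log_q|^2d\nu'=V(q)-m|\bar u_q|^2, \]
so $\bar u_q\to0$ as $q\to p$. Next,
\begin{align*}
\ec(\nu)-\ec(\nu^q)={}&\iint[\Gamma(x,y)-\Gamma(q,q)]\,d\nu'(x)\,d\nu'(y)\\
&+2\iint[\Gamma(x,y)-\Gamma(q,y)]\,d\nu'(x)\,d(\nu-\nu')(y).
\end{align*}
We use (\ref{eq:kink}) in the first integral, and (\ref{eq:subgrad}) for each fixed $y$ in the second. This gives
\[ \ec(\nu)-\ec(\nu^q)\geq c_0\theta(1+|b_q|)^4\iint d(x,y)\,d\nu'd\nu'-\ell|\bar u_q|. \]
Take $\nu=\mu_\tau$, let $q\to p$, and apply (\ref{eq:evi}) with the fixed comparison measure $\nu^p$. With $b=\liminf_{q\to p}|b_q|$ we get
\begin{equation}\label{eq:decay}
\frac{d^+}{d\tau}\,\frac12\sigma_m(\mu_\tau)^2\leq-c_0\theta(1+b)^4\iint d(x,y)\,d\nu'd\nu'.
\end{equation}
In particular each continuous function $\tau\mapsto\sigma_m(\mu_\tau)$ is nonincreasing.

Let $0<\epsilon\leq m-\frac34$. Fix $x$ and put $E=\int d(x,\cdot)\,d\nu'$. The set where $d(x,\cdot)>E/\epsilon$ has $\nu'$-measure at most $\epsilon$. Removing it shows that $\sigma_{m-\epsilon}(\nu)^2\leq E^2/\epsilon$. Integrating in $x$,
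\begin{equation}\label{eq:trim}
\iint d(x,y)\,d\nu'd\nu'\geq m\sqrt\epsilon\,\sigma_{m-\epsilon}(\nu).
\end{equation}

{\em Step 2. A fast trajectory contracts fast.} Let $\rho=\sigma(\mu)$. If $\rho=0$ then $\mu_\tau$ is always a Dirac mass by Step 1, so assume $\rho>0$. Fix $T\geq8\rho$ and $\tau\leq T/2$, and let $p$ be as in Step 1. If $p_1$ attains $\sigma(\mu_\tau)\leq\rho$, the triangle inequality in $L^2(\nu')$ gives $\sqrt m\,d(p,p_1)\leq2\rho$. Hence $W(\mu_\tau,\delta_q)\leq4\rho$ for all regular $q$ close to $p$.

Write $W_t=W(\mu_t,\delta_q)$ and $h=T-\tau$. By (\ref{eq:kink}), $\ec(\mu_T)\geq\ec(\delta_q)-|b_q|W_T$. Since the speed is nonincreasing, $\ec(\mu_t)\geq\ec(\mu_T)+(T-t)v(T)^2$ for $t\leq T$. Integrating (\ref{eq:evi}) over $[\tau,T]$ gives
\[ W_T^2-W_\tau^2\leq2h|b_q|W_T-h^2v(T)^2. \]
Therefore $v(T)^2\leq|b_q|^2+W_\tau^2/h^2\leq|b_q|^2+1$, and so $1+v(T)\leq2(1+b)$. Combining this with (\ref{eq:decay}) and (\ref{eq:trim}), for $\tau\leq T/2$ we have
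\begin{equation}\label{eq:decay2}
\frac{d^+}{d\tau}\,\frac12\sigma_m(\mu_\tau)^2\leq-\kappa\,m\sqrt\epsilon\,\sigma_{m-\epsilon}(\mu_\tau),\qquad\kappa=\frac{c_0\theta}{16}(1+v(T))^4.
\end{equation}

{\em Step 3. An atom forms.} For $k\geq0$ put
\[ m_k=\tfrac34+4^{-k-1},\qquad\tau_k=\tfrac T2(1-2^{-k}),\qquad\rho_k=\sigma_{m_k}(\mu_{\tau_k}). \]
Then $\rho_0=\rho$, $m_k\sqrt{m_k-m_{k+1}}\geq2^{-k-2}$ and $\tau_{k+1}-\tau_k=2^{-k-2}T$. Integrating (\ref{eq:decay2}) over $[\tau_k,\tau_{k+1}]$ and using monotonicity, we get
\[ \rho_{k+1}\leq\frac{8\cdot4^k}{\kappa T}\,\rho_k^2. \]
If $\kappa T\geq32\rho$, induction gives $\rho_k\leq4^{-k}\rho$, and hence $\sigma_{3/4}(\mu_T)=0$.

Thus $\sigma_{3/4}(\mu_T)>0$ forces $T<8\rho$ or $\kappa T<32\rho$. Since $v\leq2\ell$ and $\theta(1+2\ell)^4\leq C$, in both cases
\[ (1+v(T))^4\,T\leq B,\qquad B=\frac{C_1\rho}{2\theta}, \]
for a universal $C_1$. So the first time $T_*$ at which $\sigma_{3/4}$ vanishes is at most $B$, and
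\begin{equation}\label{eq:budget}
\int_0^{T_*}(1+v^2)\,d\tau\leq\int_0^B\sqrt{B/\tau}\,d\tau=\frac{C_1\sigma(\mu)}{\theta}.
\end{equation}
By Step 1, $\mu_\tau$ has an atom of mass at least $\frac34$ for all $\tau\geq T_*$.

{\em Step 4. Stopping the flow.} We use the clock
\[ \Lambda(\mu,\tau)=\int_0^\tau(1+v^2)=\tau+\ec(\mu)-\ec(\mu_\tau). \]
For $L\geq0$ let $\Psi(\mu,L)=\mu_\tau$, where $\tau$ solves $\Lambda(\mu,\tau)=L$. Since $v\leq\frac12(1+v^2)$, the map $\Psi$ is $\frac12$-Lipschitz in $L$. At equal times, $W(\mu_\tau,\mu'_\tau)\leq W(\mu,\mu')$ and $|\Lambda(\mu,\tau)-\Lambda(\mu',\tau)|\leq4\ell\,W(\mu,\mu')$. Therefore
\[ W(\Psi(\mu,L),\Psi(\mu',L'))\leq(1+2\ell)W(\mu,\mu')+\tfrac12|L-L'|. \]
For $r\geq\sigma(\mu)$, (\ref{eq:budget}) shows that $\Psi(\mu,C_1r/\theta)$ has an atom of mass at least $\frac34$. Let $\Pi(\mu,r)$ be its location. Then $\Pi(\delta_y,0)=y$. If two measures have such atoms at $p$ and $p'$, every coupling of them puts mass at least $\frac12$ on $(p,p')$. So $d(p,p')$ is at most $\sqrt2$ times their distance, and (\ref{eq:Pi}) follows. The last assertion holds because $\sigma$ is $1$-Lipschitz and $\ell\leq C/\theta$.

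Q.E.D.

\medskip
We turn to the extension with values in $\pc$.

\medskip
{\bf Proof of Lemma \ref{extend}}

In Steps 1 and 2 we fix $s>0$ and write $p_a=P_s\delta_{f(a)}$. For a probability vector $w=(w_a)_{a\in A}$ let $\nu_w=\sum w_ap_a$ and $\bar w=\sum w_aa\in X$. Given two such vectors, put $\nu_r=(1-r)\nu_w+r\nu_{w'}$ and
\[ J(w,w')=\KL(\nu_w|\nu_{w'})+\KL(\nu_{w'}|\nu_w)=\int_0^1j_r\,dr,\qquad j_r=\int\frac{(\nu_{w'}-\nu_w)^2}{\nu_r}\,d\vol. \]

{\em Step 1. Entropy controls transport.} Suppose $w$ and $w'$ are supported in a common set of diameter at most $D$, and let $K=e^{D^2/s^2}$. We claim that
\begin{equation}\label{eq:transport}
J(w,w')\leq K\norm{w-w'}_1^2,\qquad W(\nu_w,\nu_{w'})^2\leq Ks^2J(w,w').
\end{equation}
By (\ref{eq:harnack}) and convexity of $1/x$, we have $\int p_a^2/\nu_r\,d\vol\leq K$ for each $a$ in this set. The triangle inequality in $L^2$ gives $j_r\leq K\norm{w-w'}_1^2$, which proves the first bound.

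For $a,b$ in the same set and bounded Lipschitz $g$, Cauchy--Schwarz and (\ref{eq:harnack}) give $(\int g\,dp_b-\int g\,dp_a)^2\leq(K-1)\Var_{p_a}(g)$. If $c_a$ are the weights of $\nu_r$, it follows that
\begin{align*}
\Var_{\nu_r}(g)&=\sum_ac_a\Var_{p_a}(g)+\frac12\sum_{a,b}c_ac_b\Big(\int g\,dp_b-\int g\,dp_a\Big)^2\\
&\leq Ks^2\int(\lip g)^2d\nu_r.
\end{align*}
Let $g_0=g$ and $g_r(y)=\inf_x\{g(x)+d(x,y)^2/2r\}$. This function is bounded, Lipschitz in $(r,y)$, and satisfies $\partial_r^+g_r\leq-\frac12(\lip g_r)^2$, see \cite{AGSi}. For a.e. $r$,
\[ \frac d{dr}\int g_r\,d\nu_r\leq\sqrt{j_r\Var_{\nu_r}(g_r)}-\frac12\int(\lip g_r)^2d\nu_r\leq\frac12Ks^2j_r. \]
By Kantorovich duality, $\frac12W(\nu_w,\nu_{w'})^2$ is the supremum over $g$ of $\int g_1\,d\nu_{w'}-\int g_0\,d\nu_w$. Integration in $r$ proves the second bound.

{\em Step 2. The weights.} Let $k_a(w)=\KL(p_a|\nu_w)$ and $I(w)=\sum w_ak_a(w)$. Jensen's inequality and (\ref{eq:harnack}) give $\KL(p_a|p_b)\leq\norm{a-b}^2/s^2$. By convexity,
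\begin{equation}\label{eq:k}
0\leq s^2k_a(w)\leq\sum_bw_b\norm{a-b}^2.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:bregman}
I(w')-I(w)=\sum_a(w'_a-w_a)k_a(w)-\KL(\nu_{w'}|\nu_w).
\end{equation}
The last term is $O(\norm{w-w'}_1^2)$, by (\ref{eq:transport}) with $D={\rm diam}\,A$. So $I$ is continuous and differentiable on the closed simplex, with gradient $(k_a(w))_a$.

For $z\in X$ put $t(z)={\rm dist}(z,A)$, and choose a minimizer $w=w(z,s)$ of
\[ 8\sum_aw_a\norm{a-z}^2+\norm{\bar w-z}^2-s^2I(w). \]
The first order condition says that $w$ is supported on the set where
\[ \phi(a)=8\norm{a-z}^2+2\ip{\bar w-z}{a-z}-s^2k_a(w) \]
attains its minimum over $A$. Here we regard $X$ as a real Hilbert space.

Let $a$ be a point of the support farthest from $z$, at distance $\rho$. Let $a_*$ be a point of $A$ nearest to $z$. By (\ref{eq:k}),
\[ 8\rho^2-2\rho^2-4\rho^2\leq\phi(a)\leq\phi(a_*)\leq8t(z)^2+2\rho\,t(z). \]
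Hence $\rho\leq3t(z)$, that is,
\begin{equation}\label{eq:support}
w(z,s)\mbox{ is supported within distance }3t(z)\mbox{ of }z.
\end{equation}

Let $w',\phi'$ correspond to another point $z'$. The two first order conditions give $\sum_a(w'_a-w_a)(\phi(a)-\phi'(a))\geq0$. Adding (\ref{eq:bregman}) to its version with $w,w'$ exchanged gives $\sum_a(w'_a-w_a)(k_a(w)-k_a(w'))=J(w,w')$. Expanding the remaining terms, we obtain
\begin{equation}\label{eq:J}
s^2J(w,w')\leq18\ip{z'-z}{\bar w'-\bar w}-2\norm{\bar w'-\bar w}^2\leq49\norm{z-z'}^2.
\end{equation}

{\em Step 3. Joining the scales.} Let $\eta=80/\ell$. For $k\in\mathbb Z$ and $z\notin A$ set
\[ s_k=2^{k-1}\eta,\qquad\chi_k(z)=(1-|\log_2t(z)-k|)_+,\qquad\mu_{z,k}=\sum_aw_a(z,s_k)\,\delta_{f(a)}. \]
The $\chi_k(z)$ sum to one. Define
\[ \mu_z=\sum_k\chi_k(z)\,\mu_{z,k},\qquad M(z)=S_{\eta t(z)}P_{\eta t(z)}\,\mu_z, \]
and put $M(a)=\delta_{f(a)}$ on $A$. Each map $S_sP_s$ is $1$-Lipschitz. So if $a_*\in A$ is nearest to $z$, (\ref{eq:support}) and (\ref{eq:deblur}) give
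\begin{equation}\label{eq:near}
W(M(z),\delta_{f(a_*)})\leq4t(z)+\ell\eta\,t(z)=84\,t(z).
\end{equation}
This is the required bound on the spread.

Now let $z\neq z'$ and $\Delta=\norm{z-z'}$, with $t=t(z)\leq t'=t(z')$. If $t<\Delta$, then $t'<2\Delta$, and (\ref{eq:near}) gives $W(M(z),M(z'))\leq85(t+t')+\Delta\leq256\Delta$.

Suppose $\Delta\leq t$, so that $t'\leq2t$. All weights associated with $z$ or $z'$ are supported within distance $7t$ of $z$, and we may use $D=14t$. Put $s=\eta t$, $s'=\eta t'$ and $\tilde\mu=\sum_k\chi_k(z)\mu_{z',k}$. We pass from $M(z)$ to $M(z')$ in three moves.

First, $\chi_k(z)>0$ implies $s/4\leq s_k\leq s$. The heat flow is $1$-Lipschitz, and $W^2$ is jointly convex under mixtures. Hence (\ref{eq:transport}) and (\ref{eq:J}) at the scales $s_k$ give
\[ W(P_s\mu_z,P_s\tilde\mu)\leq7e^{8D^2/s^2}\Delta=7e^{1568/\eta^2}\Delta. \]
Second, $\sum_k|\chi_k(z)-\chi_k(z')|\leq2\log_2(t'/t)\leq3\Delta/t$. The two inequalities in (\ref{eq:transport}) at scale $s$ give
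\[ W(P_s\tilde\mu,P_s\mu_{z'})\leq3\eta\,e^{196/\eta^2}\Delta. \]
Both bounds persist after applying $S_s$. Third, by (\ref{eq:deblur}),
\[ W(S_sP_s\mu_{z'},S_{s'}P_{s'}\mu_{z'})\leq(\ell+D/s)\,\eta\Delta=94\Delta. \]
Finally $\eta\leq80$ and $e^{1568/\eta^2}\leq e^{\ell^2/4}=\sqrt{2/\theta}$. Adding the three bounds gives $\Lip(M)\leq C\theta^{-1/2}$.

Q.E.D.

\medskip
The main theorem now follows by composition.

\medskip
{\bf Proof of Theorem \ref{main}}

Constant maps extend trivially. After rescaling $X$ we may therefore assume $\Lip(f)=1$. Suppose first that $A$ is finite, and define
\[ \tilde f(z)=\Pi\big(M(z),\,84\,{\rm dist}(z,A)\big). \]
By Lemma \ref{extend} the argument lies in the domain of $\Pi$. For $a\in A$ we have $\tilde f(a)=\Pi(\delta_{f(a)},0)=f(a)$. By (\ref{eq:Pi}),
\[ \Lip(\tilde f)\leq C\ell\,\theta^{-1/2}+\frac C\theta. \]
Since $\ell\sqrt\theta$ is bounded, this proves (\ref{eq:main}).

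For general $A$, fix $a_1\in A$ and extend $f$ from each finite subset of $A$ that contains $a_1$. These extensions form a net in the compact product $\prod_{z\in X}\bar B(f(a_1),C\norm{z-a_1}/\theta)$. Any cluster point is $C/\theta$-Lipschitz and agrees with $f$ on $A$.

Q.E.D.

\medskip
It remains to prove the converse.

\medskip
{\bf Proof of Theorem \ref{converse}}

In view of Theorem \ref{main}, we only need a contradiction from $e(Y)<K<\infty$ and $\theta=0$. Put $\epsilon=1/(25K)$. By Bishop--Gromov there is $N=N(n,\epsilon)$ such that, in every rescaling of $Y$, the closed unit ball $B$ about a fixed point $o$ has an $\epsilon$-net $y_1,\ldots,y_N$.

As the metric is scaled down, $\vol B\to0$. By \cite{BGP}, a subsequence of these balls converges in the Gromov--Hausdorff sense to a ball in an Alexandrov space of covering dimension less than $n$. The limit has finite closed covers of arbitrarily small mesh and multiplicity at most $n$. Small neighborhoods of the members of such a cover have the same multiplicity. Pulling these back, we may fix a rescaling in which $B$ has a finite open cover $(O_i)$ of multiplicity at most $n$ and mesh at most $\epsilon/\sqrt N$.

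Let $\iota_1(y)=(d(y,y_j))_{j\leq N}\in\R^N$. Then
\[ d(x,y)-2\epsilon\leq|\iota_1(x)-\iota_1(y)|\leq\sqrt N\,d(x,y). \]
Let $E$ be a smooth embedding of $Y$ in a Euclidean space, scaled so that it does not decrease distances on the compact set $B$. The Gaussian kernel is positive definite. So there is a continuous map $\iota_2$ from $B$ to a Hilbert space with $\ip{\iota_2(x)}{\iota_2(y)}=\epsilon^2\exp(-|E(x)-E(y)|^2/\epsilon^2)$. It satisfies
\[ \min(d(x,y),\epsilon)\leq\norm{\iota_2(x)-\iota_2(y)}\leq2\epsilon. \]
The map $\iota=(\iota_1,\iota_2)$ therefore has a $4$-Lipschitz inverse on $\iota(B)$. Extend this inverse to a $4K$-Lipschitz map $\omega$ from the whole Hilbert space to $Y$.

Choose points $x_i\in O_i$ and a partition of unity $(\varphi_i)$ subordinate to the cover, and put $\psi=\sum_i\varphi_i\,\iota(x_i)$. Then $\norm{\psi-\iota}\leq3\epsilon$ on $B$. The homotopy $\omega((1-r)\iota+r\psi)$ starts at the inclusion of $B$ and moves points by at most $12K\epsilon<\frac12$. By invariance of the mod 2 degree, $\omega(\psi(B))$ contains $B(o,\frac12)$. But $\psi(B)$ lies in finitely many simplices of dimension less than $n$, and $\omega$ is Lipschitz. So $\omega(\psi(B))$ has volume zero, a contradiction.

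Q.E.D.

\end{document}
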